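# Nyström type subsampling at a cost below the size of the subsampled kernel matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström type subsampling retains the learning rates of kernel ridge regression while using only $m$ of the $n$ columns of the kernel matrix. Its fastest known general implementations spend about $nm$ operations, the number of entries in these columns. We show that the same rates can be reached, in the same Nyström space and under general source conditions, with about $nm^{\tau}$ operations, where $\tau<1$. The result applies to kernels with tensor train feature vectors. These include the Gaussian, Laplace and Matérn kernels of any width, for which the input distribution is arbitrary and the cost is polynomial in the dimension. In the capacity independent setting $\tau=3/5$, and the worst-case complexity drops from $n^{3/2}$ to $n^{13/10}$.

**Keywords:** Nyström subsampling, regularization, source condition, computational complexity, tensor train, fast matrix multiplication

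## 1. Introduction

Kernel ridge regression (KRR) estimates a target function from a training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ by minimizing

$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\alpha\|f\|_{\mathsf K}^2\tag{1}$$

over the reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$ of a kernel $\mathsf K$. This involves the $n\times n$ kernel matrix $\mathbf K$, which is out of reach for large $n$. Nyström type subsampling selects $\mathbf z^\nu\subset\mathbf z$ of size $m\ll n$ and restricts the search to

$$\mathcal H_{\mathsf K}^{\mathbf z^\nu}=\operatorname{span}\{\mathsf K_x:(x,y)\in\mathbf z^\nu\},\qquad \mathsf K_x=\mathsf K(\cdot,x).\tag{2}$$

A direct computation of the restricted minimizer $f^\alpha_{\mathbf z,\mathbf z^\nu}$ takes $O(nm^2)$ operations.

Rudi, Camoriano and Rosasco [22] obtained optimal rates for this method under Hölder source conditions. Kriukova, Pereverzyev Jr and Tkachenko [9] treated general source conditions. Their main theorem says when the capacity independent rates of KRR survive at subquadratic cost. The statistical analysis has since been extended to other regularization schemes, norms and smoothness ranges [11, 15, 29].

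On the computational side, FALKON [23] and FALKON-BLESS [21] reach optimal rates in about $nm$ operations, where $m$ can be as small as the effective dimension. In the worst case this is $n^{3/2}$. Random features and sketches designed for Gaussian and polynomial kernels [1, 2, 30] also produce arrays of at least this size. The fast Gauss transform [7] avoids such arrays, but its cost grows exponentially with $d$.

There are also lower bounds nearby. Approximating the KRR coefficients from entries of $\mathbf K$ can require a number of entries proportional to $n$ times the effective dimension [6]. Solving Gaussian KRR to very high accuracy in high dimension requires nearly quadratic time under the strong exponential time hypothesis [3].

This raises the following question: for the usual kernels in high dimension, can a Nyström approximant with the optimal learning rate be found faster than its $n\times m$ matrix can be written down?

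We show that it can, with a polynomial saving for every value of the approximation power considered in [9]. The learning rates are the familiar ones, and the contribution is the complexity. We know of no earlier bound of this kind with polynomial dependence on $d$. Unlike [9], we need a structural assumption on the kernel.

The idea is to apply Nyström subsampling to the initial factors of a tensor feature vector and random sketching to the remaining factors. In the capacity independent case, products of about $\sqrt m$ functions of each kind approximate as well as $m$ kernel sections. Sums of such products over the sample are matrix products.

Several ingredients are borrowed. Nested subspaces come from tensor train approximation [17, 18, 25], and random tensor trains from [20]. Treating a dominant subspace exactly and sketching the rest is the principle of [12]. Our spectral argument follows [2]. Evaluation at many points by matrix multiplication is used in [16], and our estimator resembles two-stage least squares [24].

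Section 2 states the main theorem and derives it from a proposition on kernel matrices. Section 3 proves that proposition. Section 4 verifies the structural assumption for standard kernels.

## 2. Capacity, regularity and computational complexity

Let $\mathbf z$ be drawn independently from a distribution $\rho$ on $X\times[-D,D]$, where $X\subset\mathbb R^d$ is closed. The kernel is continuous and normalized by $\mathsf K(x,x)\le1$. As in [9], the risk $\mathbb E(f(x)-y)^2$ is assumed to have a minimizer $f^\dagger$ in $\mathcal H_{\mathsf K}$. We write $\mathbf C=\mathbb E\,\mathsf K_x\otimes\mathsf K_x$ for the covariance operator and $\mathbf C_{\mathbf z}$ for its empirical version. The $L_2(\rho_X)$-norm is $\|f\|_\rho=\|\mathbf C^{1/2}f\|_{\mathsf K}$.

Let $P$ be the orthogonal projector onto (2), and put $\Delta_m=\|\mathbf C^{1/2}(I-P)\|$. The approximation power assumption of [9] is that a uniform subsample of any size $m$ satisfies

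$$\Delta_m\le d_{\delta,\beta}\,m^{-\beta},\qquad d_{\delta,\beta}=O\big(\log^{\beta_1}(1/\delta)\big),\tag{3}$$

with probability $1-\delta$. Regularity is described by the source condition

$$f^\dagger=\varphi(\mathbf C)v^\dagger,\qquad\|v^\dagger\|_{\mathsf K}\le R,\tag{4}$$

where $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $\varphi^2$ is concave. The result to be improved is the following.

**Theorem 1 ([9]).** *Assume (3) and (4) with an operator monotone $\varphi$. Let $\alpha\varphi(\alpha)=n^{-1/2}$, and choose $m$ so that $\Delta_m\varphi(\Delta_m^2)\le n^{-1/2}$. Then with probability at least $1-\delta$*

$$\|f^\dagger-f^\alpha_{\mathbf z,\mathbf z^\nu}\|_\rho=O\big(\varphi(\alpha)\sqrt\alpha\,\log^{\max\{1,\beta_1\}}(1/\delta)\big).\tag{5}$$

For a positive operator $A$ let $\mathcal N(A,\lambda)=\operatorname{tr}A(A+\lambda I)^{-1}$. We fix $\gamma\in(0,1]$ with

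$$\mathcal N(\mathbf C,\lambda)\le c_\gamma\lambda^{-\gamma},\qquad0<\lambda\le1.\tag{6}$$

This is no additional restriction, since (6) always holds with $\gamma=c_\gamma=1$. Moreover, the $(m+1)$-th eigenvalue of $\mathbf C$ is at most $\Delta_m^2$. Hence (3) with $\beta>1/2$ implies (6) with $\gamma=1/(2\beta)$.

A vector $\Phi\in(\mathbb R^2)^{\otimes k}$ is a *tensor train of length $k$ and rank $p$* if its entries are given as

$$\Phi(s_1,\dots,s_k)=A_1(s_1)\cdots A_k(s_k),\qquad s_l\in\{0,1\},$$

with matrices having at most $p$ rows and columns. The inner product of two tensor trains takes $\operatorname{poly}(k,p)$ operations [17]. Our structural assumption is that, in $n\operatorname{poly}(k,p,\log n)$ operations, one can compute tensor trains $\Phi_1,\dots,\Phi_n$ of length $k$ and rank $p$ such that

$$|\langle\Phi_i,\Phi_j\rangle-\mathsf K(x_i,x_j)|\le n^{-2},\qquad i,j\le n.\tag{7}$$

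For the Gaussian, Laplace and Matérn kernels, $k=O(d\log(dn))$ and $p=O(\log^3(dn))$ suffice; see section 4.

Operations are counted in exact real arithmetic, with unit cost for elementary functions and random numbers. The constants $c$, and those implicit in $\lesssim$, depend only on $\gamma$ and $c_\gamma$. The symbol $\tilde O$ also hides a fixed polynomial in $k$, $p$, $\log(2n/\delta)$ and $1+m\alpha^\gamma$.

**Theorem 2.** *Assume (4), (6) and (7). Let $\delta\in(0,1)$ and $\alpha\in(0,1]$ satisfy*

$$n\ge\max\{\alpha^{-1-\gamma},\ c\,\alpha^{-1}\log(2n/\delta)\},$$

*and let $\mathbf z^\nu$ be any subsample of size $m$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\hat f\in\mathcal H_{\mathsf K}^{\mathbf z^\nu}$ with*

$$\|f^\dagger-\hat f\|_\rho+\sqrt\alpha\,\|f^\dagger-\hat f\|_{\mathsf K}\lesssim\Big(1+\frac{\Delta_m^2}\alpha\Big)R\varphi(\alpha)\sqrt\alpha+(D+\|f^\dagger\|_{\mathsf K})\sqrt{\frac{\log(2/\delta)}{n\alpha^\gamma}},\tag{8}$$

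*using $\tilde O(n)$ evaluations of $\mathsf K$ and $\tilde O(n\alpha^{-\gamma\tau})$ other operations, where*

$$\tau=\min\Big\{\frac6{5(1+\gamma)},\ \frac1{1+0.3\gamma}\Big\}<1.$$

We first compare this with the known bounds. Choose $\alpha$ from $\alpha^{1+\gamma}\varphi^2(\alpha)=1/n$, which is admissible for large $n$. If $\Delta_m^2\le2\alpha$, then (8) gives

$$\|f^\dagger-\hat f\|_\rho=O\big(\varphi(\alpha)\sqrt{\alpha\log(2/\delta)}\big).$$

For $\gamma=1$ this is the rate (5). For $\gamma<1$ it is faster, and for $\varphi(t)=t^s$ it is the minimax rate of [4].

A uniform subsample of size $\alpha^{-\gamma}$, up to logarithms, achieves $\Delta_m^2\le2\alpha$ with probability $1-\delta$. For $\gamma=1/(2\beta)$ this follows from (3). For $\gamma=1$ it follows from (P1) below, applied to the subsample, so (3) is not needed. In both cases the total cost is $\tilde O(nm^\tau)$.

For $\gamma=1$ the cost is $\tilde O(n\alpha^{-3/5})$, which is at most $\tilde O(n^{13/10})$ for every $\varphi$. For $\varphi(t)=t^s$, $0<s\le1/2$, the powers of $n$ needed for the rate (5) are as follows.

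| Method | Subsample size | Operations |
|---|---|---|
| Theorem 1 with $\beta=1/2$ | $n^{1/(2s+1)}$ | $n^{1+2/(2s+1)}$ |
| Nyström KRR [22] | $n^{1/(2s+2)}$ | $n^{1+1/(s+1)}$ |
| FALKON [21, 23] | $n^{1/(2s+2)}$ | $n^{1+0.5/(s+1)}$ |
| Theorem 2 | $n^{1/(2s+2)}$ | $n^{1+0.3/(s+1)}$ |

The proof uses three standard probability bounds. We write $A\approx B$ for $B/2\preceq A\preceq2B$.

**(P1)** Let $A$ be the covariance operator of a random vector $w$ of norm at most one, and let $A_r$ be its empirical version from $r\ge c\lambda^{-1}\log(2/(\lambda\delta))$ independent copies, $\lambda\le1$. With probability at least $1-\delta$,

$$A_r+\lambda I\approx A+\lambda I,\qquad\mathcal N(A_r,\lambda)\le4\mathcal N(A,\lambda)+1.$$

The first relation follows from the operator Bernstein inequality [13]; compare [22]. The second then follows from the scalar inequality for $\langle w,(A+\lambda I)^{-1}w\rangle$.

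**(P2)** Let $w$ take values in a Hilbert space, with $\|w\|\le b$ and $\mathbb E\|w\|^2\le\sigma^2$. With probability at least $1-2e^{-u}$, the mean of $r$ independent copies is within $c(\sigma\sqrt{u/r}+bu/r)$ of $\mathbb Ew$ [19].

**(P3)** Let $Z$ be a random positive semidefinite matrix of order at most $n$ with mean $A$. Suppose that $Z\preceq L(A+\lambda I)$, where $L\ge1$ and $\lambda>0$. With probability at least $1-2ne^{-u}$, the mean $\bar Z$ of $r\ge100Lu$ independent copies satisfies

$$\tfrac34(A+\lambda I)\preceq\bar Z+\lambda I\preceq\tfrac54(A+\lambda I).$$

This is the matrix Chernoff bound [28] for $(A+\lambda I)^{-1/2}(Z+\lambda I)(A+\lambda I)^{-1/2}$.

Put $\Lambda=\lceil c\log(2nkp/\delta)\rceil$. We take $c$ so large that the polynomially many events of probability $O(ne^{-\Lambda})$ excluded below have total probability at most $\delta/4$.

Let $\kappa=1$ if the first term attains the minimum defining $\tau$, and $\kappa=0.31$ otherwise. Set

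$$N=\alpha^{-\gamma},\qquad t=\alpha^{1/(1+\kappa\gamma)},\qquad J=t^{-\gamma},\qquad G=\mathbf K/n.$$

Then $\alpha\ge1/n$, $\tau\ge3/5$, and

$$t/\alpha=J^\kappa,\qquad J\le N^\tau,\qquad J^2\le J/t\le n,\qquad N\le1/\alpha\le n/N.\tag{9}$$

The next statement is proved in section 3.

**Proposition 1.** *Fix inputs satisfying (7), $\mathcal N(G,\alpha)\lesssim N$ and $\mathcal N(G,t)\lesssim J$, and fix $\eta\in\mathbb R^n$. A randomized procedure that does not use $\eta$ defines a matrix $\Psi$ with rows $\psi_1,\dots,\psi_n$ and $\tilde O(N)$ columns. With probability at least $1-\delta/4$, the following hold for $\hat G=\Psi\Psi^\top/n$.*

*(a) $G\preceq3(\hat G+\alpha I)$.*

*(b) $|\psi_i|^2\le8$ for all $i$, and $\eta^\top\hat G\eta\le4\eta^\top G\eta+4n^{-2}|\eta|^2$.*

*(c) The procedure costs $\tilde O(nN^\tau)$. So does multiplying a vector by $\Psi$ or $\Psi^\top$, and so does writing down $\tilde O(n/N)$ rows of $\Psi$.*

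The matrix $\Psi$ is never formed in full. Also, (a) by itself only provides approximation errors of order $\sqrt\alpha$. The following estimator recovers the additional factor $\varphi(\alpha)$ and returns to the Nyström space.

Draw $a=\lceil10^3\Lambda n/N\rceil$ *pilot* indices independently and uniformly from $\{1,\dots,n\}$. For $h\in\mathcal H_{\mathsf K}$ and a coefficient vector $w$, let

$$E_n(h,w)=\frac1n\sum_{i=1}^n\big(h(x_i)-\langle\psi_i,w\rangle\big)^2+\alpha|w|^2+\alpha\|h\|_{\mathsf K}^2.$$

Let $E_a$ be the same expression with the average taken over the pilot indices. Define the linear map $Wh=\arg\min_wE_a(h,w)$. With $\mathbf Y=(y_i)_{i\le n}$, we replace (1) by

$$\bar f=\arg\min_{h\in\mathcal H_{\mathsf K}^{\mathbf z^\nu}}\Big\{\frac1n|\Psi Wh-\mathbf Y|^2+\alpha|Wh|^2+\alpha\|h\|_{\mathsf K}^2\Big\}.\tag{10}$$

The output $\hat f$ is an iterative approximation of $\bar f$.

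**Proof of Theorem 2.** Write $\|h\|_\alpha^2=\|h\|_\rho^2+\alpha\|h\|_{\mathsf K}^2$, $\xi_i=y_i-f^\dagger(x_i)$ and $D_1=D+\|f^\dagger\|_{\mathsf K}$.

Since $f^\dagger$ minimizes the risk, the vectors $\xi_i(\mathbf C+\alpha I)^{-1/2}\mathsf K_{x_i}$ are centred. Their norms are at most $D_1/\sqrt\alpha$, and their second moments are at most $c_\gamma D_1^2N$. By (P1) and (P2), with probability at least $1-\delta/4$, the hypotheses of proposition 1 hold, $\mathbf C_{\mathbf z}+\alpha I\approx\mathbf C+\alpha I$, and

$$\frac1n\xi^\top G(G+\alpha I)^{-1}\xi=\Big\|(\mathbf C_{\mathbf z}+\alpha I)^{-1/2}\frac1n\sum_i\xi_i\mathsf K_{x_i}\Big\|_{\mathsf K}^2\lesssim\frac{D_1^2N\log(2/\delta)}n.\tag{11}$$

Fix such a sample and apply the proposition with $\eta=\alpha(G+\alpha I)^{-1}\xi$.

*Stability.* Let $H_n=\Psi^\top\Psi/n+\alpha I$, and let $H_a$ be its pilot version. Consider the bilinear form

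$$Q(g,h)=\langle H_nWg,Wh\rangle+\alpha\langle g,h\rangle_{\mathsf K},\qquad Q(h)=Q(h,h).$$

The vectors $(\mathsf K_{x_i},-\psi_i)$ have squared norms at most $9$ and span a space of dimension at most $n$. Hence (P3) with $L=9/\alpha$ gives $E_a\approx E_n$ as quadratic forms in $(h,w)$. In particular $H_a\approx H_n$.

For $h\in\mathcal H_{\mathsf K}$, the vector $\mathbf h=n^{-1/2}(h(x_i))_i$ satisfies $\mathbf h\mathbf h^\top\preceq\|h\|_{\mathsf K}^2G$. Therefore (a) gives

$$\min_wE_n(h,w)-\alpha\|h\|_{\mathsf K}^2=\alpha\,\mathbf h^\top(\hat G+\alpha I)^{-1}\mathbf h\le3\alpha\|h\|_{\mathsf K}^2.\tag{12}$$

It follows that $E_a(h,Wh)\le8\alpha\|h\|_{\mathsf K}^2$. Moreover, the definition of $W$ and the equivalences above imply

$$E_a(h,0)=E_a(h,Wh)+\langle H_aWh,Wh\rangle,\qquad\tfrac14\|h\|_\alpha^2\le E_a(h,0)\le4\|h\|_\alpha^2.$$

Combining these relations, we obtain

$$\tfrac1{32}\|h\|_\alpha^2\le Q(h)\le9\|h\|_\alpha^2,\qquad h\in\mathcal H_{\mathsf K}.\tag{13}$$

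*Error decomposition.* Let $w^*=\arg\min_wE_n(f^\dagger,w)$, so that $H_nw^*=\Psi^\top(\mathbf Y-\xi)/n$. The normal equation of (10) is $Q(\bar f,h)=\langle\Psi^\top\mathbf Y/n,Wh\rangle$ for $h\in\mathcal H_{\mathsf K}^{\mathbf z^\nu}$. It can be rewritten as

$$Q(\bar f-f^\dagger,h)=\langle\Psi^\top\xi/n,Wh\rangle+\langle H_n(w^*-Wf^\dagger),Wh\rangle-\alpha\langle f^\dagger,h\rangle_{\mathsf K}.$$

Take $h=\bar f-Pf^\dagger$, for which $Q(h)=Q(\bar f-f^\dagger,h)+Q((I-P)f^\dagger,h)$. The Cauchy–Schwarz inequality and (13) yield

$$\|\bar f-f^\dagger\|_\alpha\lesssim\sigma_1+\sigma_2+\sigma_3+\sigma_4,\tag{14}$$

where

$$\begin{aligned}\sigma_1&=\alpha\|(\mathbf C+\alpha I)^{-1/2}f^\dagger\|_{\mathsf K},&\sigma_2&=\|(I-P)f^\dagger\|_\alpha,\\ \sigma_3&=|H_n^{-1/2}\Psi^\top\xi/n|,&\sigma_4&=|H_n^{1/2}(Wf^\dagger-w^*)|.\end{aligned}$$

Since $\varphi$ increases and $\varphi^2(\lambda)/\lambda$ does not, we have $\alpha^2\varphi^2(\lambda)/(\lambda+\alpha)\le\alpha\varphi^2(\alpha)$ for all $\lambda$. Thus

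$$\sigma_1\le R\varphi(\alpha)\sqrt\alpha,\qquad\sigma_2\le\|(\mathbf C+\alpha I)^{1/2}(I-P)\|^2\,\frac{\sigma_1}\alpha\le\Big(1+\frac{\Delta_m^2}\alpha\Big)\sigma_1.$$

For $\sigma_3$ we use the identity

$$n\sigma_3^2=\xi^\top\hat G(\hat G+\alpha I)^{-1}\xi=\min_\zeta\{|\xi-\zeta|^2+\alpha^{-1}\zeta^\top\hat G\zeta\}.$$

The vector $\eta$ is the minimizer when $\hat G$ is replaced by $G$, and $|\eta|\le|\xi|$. Inserting $\zeta=\eta$ and using (b) and (11), we find

$$\sigma_3^2\le\frac4n\xi^\top G(G+\alpha I)^{-1}\xi+\frac{4D_1^2}{\alpha n^2}\lesssim\frac{D_1^2N\log(2/\delta)}n.$$

For $\sigma_4$, let $e_i=f^\dagger(x_i)-\langle\psi_i,w^*\rangle$. Since $n^{-1}\sum_ie_i\psi_i=\alpha w^*$,

$$H_a(Wf^\dagger-w^*)=\frac1a\sum_{\text{pilot}}e_i\psi_i-\frac1n\sum_{i=1}^ne_i\psi_i.$$

By (12), $n^{-1}\sum_ie_i^2\le3\alpha\|f^\dagger\|_{\mathsf K}^2$ and $|w^*|^2\le3\|f^\dagger\|_{\mathsf K}^2$. Together with (b), the latter gives $|e_i|\le6\|f^\dagger\|_{\mathsf K}$. Now (P2), $H_n\preceq2H_a$, $H_a\succeq\alpha I$ and $a\ge\Lambda/\alpha$ imply

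$$\sigma_4\lesssim\frac{\|f^\dagger\|_{\mathsf K}}{\sqrt\alpha}\Big(\sqrt{\frac{\alpha\Lambda}a}+\frac\Lambda a\Big)\lesssim\|f^\dagger\|_{\mathsf K}\sqrt{\frac Nn}.$$

By (14), the bound (8) holds for $\bar f$.

*Complexity.* Let $Q_a$ be the form $Q$ with $H_n$ replaced by $H_a$, so that $Q_a\approx Q$. We solve the normal equation by Richardson iteration with preconditioner $Q_a$ and step $1/2$, starting at zero. Each step contracts the error in the $Q$-norm by a factor of at most $3/4$. The normal equation gives $Q(\bar f)\le D^2$. Hence $O(\log n)$ steps produce $\hat f$ with $\|\hat f-\bar f\|_\alpha\lesssim D/n$, which preserves (8).

In a basis of kernel sections, the matrices of $W$ and $Q_a$ on (2) require the pilot rows of $\Psi$ and $am+m^2=\tilde O(n)$ kernel values. By (9), forming them and inverting $Q_a$ reduces to $\tilde O(n/N)$ multiplications and eliminations of matrices of order $\tilde O(N)$. Each costs $\tilde O(N^{2.38})$ [5], for a total of $\tilde O(nN^{0.38})$. An iteration needs one product with $\Psi$, one with $\Psi^\top$, and $\tilde O(N^2)$ further operations. Part (c) completes the proof. □

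## 3. Dealing with the kernel matrix without forming its columns

We now prove proposition 1. Three further known results are needed.

**(Q1)** Any matrix has a set of at most $2j$ rows whose span approximates all rows with total squared error at most twice that of the best rank $j$ approximation [8].

**(Q2)** Let $A$ be the empirical covariance of $q$ vectors, and let $\lambda>0$. With probability at least $1-e^{-u}$, recursive leverage score sampling [14] selects $r=O((1+\mathcal N(A,\lambda))(u+\log q))$ of the vectors, such that the projector $\Pi$ onto their span satisfies $\|(I-\Pi)A^{1/2}\|^2\le\lambda$. It uses $O(qr)$ inner products and $O(qr^2)$ other operations.

**(Q3)** A matrix product with dimensions $J,J,J^4$ costs $O(J^{5.2})$, and one with dimensions $J,J,J^{0.31}$ costs $J^{2+o(1)}$. The order of the three dimensions is immaterial [10].

If $\kappa=1$, then $n\ge J^4$, because $(1+\gamma)^2\ge4\gamma$. We split $n$ into blocks of length $J^4$ in that case, and of length $J$ otherwise. Then (Q3) shows that

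$$\text{a matrix product with dimensions }\tilde O(J),\ \tilde O(n),\ \tilde O(J^\kappa)\text{ costs }\tilde O(nN^\tau).\tag{15}$$

In the second case, the gap between $0.31$ and $0.3$ absorbs the term $o(1)$.

Let $\tilde G=n^{-1}(\langle\Phi_i,\Phi_j\rangle)_{i,j}$. By (7), $|\Phi_i|^2\le2$ and $\|G-\tilde G\|\le n^{-2}$. Comparing eigenvalues gives $\mathcal N(\tilde G,\alpha)\lesssim N$ and $\mathcal N(\tilde G,t)\lesssim J$.

Cutting the train after position $l$ turns $\Phi_i$ into a $2^l\times2^{k-l}$ matrix

$$\Phi_i^{(l)}=\mathsf L_{il}\mathsf R_{il}.$$

Here $\mathsf L_{il}$ has at most $p$ columns and is formed by the first $l$ factors, while $\mathsf R_{il}$ is formed by the others. Define

$$\Sigma_l=\frac1n\sum_i\Phi_i^{(l)}\Phi_i^{(l)\top}.$$

The first lemma finds one small subsample that serves all these operators at the coarse level $t$.

**Lemma 1.** *With probability at least $1-2ke^{-\Lambda}$, one finds in $\tilde O(nJ)$ operations a set $\mathcal I$ of $\tilde O(J)$ indices with the following property. If $V_l$ is the span of the columns of $\mathsf L_{il}$, $i\in\mathcal I$, then*

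$$\|(I-P_{V_l})\Sigma_l^{1/2}\|^2\le4t,\qquad1\le l<k.$$

**Proof.** Let $j=\lceil2\mathcal N(\tilde G,t)\rceil+1$. At most $j$ eigenvalues of $\tilde G$ exceed $t$, and the others sum to at most $tj$. By (Q1), some $2j$ or fewer of the vectors $\Phi_i$ span a space that approximates all of them with mean squared error at most $2tj$.

The column spaces of the corresponding matrices $\Phi_i^{(l)}$ span a space $S$ of dimension at most $2jp$. The selected vectors lie in $S\otimes(\mathbb R^2)^{\otimes(k-l)}$, so $\operatorname{tr}(I-P_S)\Sigma_l\le2tj$. Consequently,

$$\mathcal N(\Sigma_l,t)\le2jp+2j\lesssim pJ.$$

Factor the small matrices $\mathsf R_{il}\mathsf R_{il}^\top$ by the Cholesky method. This expresses $\Sigma_l$ as the empirical covariance of $np$ tensor trains of squared norm at most $2p$. Draw $\tilde O(1/t)$ of them uniformly. By (P1), after rescaling, their covariance $A$ satisfies $\Sigma_l\preceq2(A+tI)$ and $\mathcal N(A,t)\lesssim pJ$.

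Apply (Q2) with $\lambda=t$. The resulting projector satisfies $\|(I-\Pi)\Sigma_l^{1/2}\|^2\le4t$. The cost is $\tilde O(n+J^2/t)$, which is $\tilde O(nJ)$ by (9). Finally, let $\mathcal I$ contain the sample indices of all vectors selected for all $l$. □

Put $V_0=\mathbb R$ and $V_k=\{0\}$. The same set $\mathcal I$ is used at every cut, so the train structure gives $V_l\subset V_{l-1}\otimes\mathbb R^2$. Let $U_l$ be the orthogonal complement of $V_l$ in $V_{l-1}\otimes\mathbb R^2$. Then $\dim U_l=\tilde O(J)$, and induction on $l$ gives

$$(\mathbb R^2)^{\otimes k}=\bigoplus_{l=1}^kU_l\otimes(\mathbb R^2)^{\otimes(k-l)}.$$

Let the columns of $O_l$ be an orthonormal basis of $U_l$, and set $F_{il}=O_l^\top\Phi_i^{(l)}$. These matrices have rank at most $p$. By the decomposition and lemma 1,

$$\langle\Phi_i,\Phi_j\rangle=\sum_{l=1}^k\operatorname{tr}F_{il}F_{jl}^\top,\qquad\frac1n\sum_iF_{il}F_{il}^\top\preceq4tI\quad(l<k).\tag{16}$$

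The matrices $F_{il}$ have exponentially many columns. We compress them with the following random vectors.

**Lemma 2.** *For $q\le k$, one can draw in $\tilde O(1)$ operations a tensor train $v$ of length $q$ and rank $k\Lambda$ such that $\mathbb Evv^\top=I$ and, for every fixed matrix $F$,*

$$\big(\mathbb E|Fv|^{2\Lambda}\big)^{1/\Lambda}\le2e\Lambda\|F\|_{\rm F}^2,\qquad\mathbb P\big(|Fv|^2>15\Lambda\|F\|_{\rm F}^2\big)\le e^{-\Lambda}.\tag{17}$$

**Proof.** For $q=0$ take $v=1$. Otherwise let $b=k\Lambda$ and

$$v(s_1,\dots,s_q)=g^\top\Gamma_1(s_1)\cdots\Gamma_q(s_q)(1,0,\dots,0)^\top.$$

Here $g\in\mathbb R^b$ is standard Gaussian, the $b\times b$ matrices $\Gamma_l(s)$ have centred Gaussian entries of variance $1/b$, and all entries are independent.

Compute $Fv$ by summing over $s_q,\dots,s_1$ in turn. Each step multiplies a matrix with $2b$ rows by an independent $b\times2b$ Gaussian matrix. By rotation invariance, the squared Frobenius norm is multiplied by a convex combination of $\chi_b^2/b$ variables. Conditionally on the earlier steps, this factor has mean one, and its $\Lambda$-th moment is at most

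$$\prod_{j<\Lambda}(1+2j/b)\le e^{\Lambda^2/b}.$$

The final multiplication by $g^\top$ contributes a factor with mean one and $\Lambda$-th moment at most $(2\Lambda)^\Lambda$. This proves $\mathbb E|Fv|^2=\|F\|_{\rm F}^2$, hence isotropy, and the moment bound. Markov's inequality gives the tail bound. □

**Proof of Proposition 1.** We condition on the success of lemma 1.

*Product features.* Let $r_1=\lceil10^4kp\Lambda^2t/\alpha\rceil=\tilde O(J^\kappa)$. For $l\le k$ and $j\le r_1$, draw independent vectors $v_{lj}$ of length $k-l$ from lemma 2. Let $\Psi_0$ have the rows

$$\psi_i^0=r_1^{-1/2}(F_{il}v_{lj})_{l\le k,\ j\le r_1}.$$

Then $G_0=\Psi_0\Psi_0^\top/n$ is the mean of the independent matrices

$$Z_j=\frac1n\Big(\sum_l\langle F_{il}v_{lj},F_{i'l}v_{lj}\rangle\Big)_{i,i'},$$

and $\mathbb EZ_j=\tilde G$ by (16).

Let $\Pi_{il}$ be the projector onto the row space of $F_{il}$. Let $\Omega_j$ be the event that $|\Pi_{il}v_{lj}|^2\le15p\Lambda$ for all $i,l$. By (17), it fails with probability at most $nke^{-\Lambda}$. On $\Omega_j$,

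$$F_{il}v_{lj}v_{lj}^\top F_{il}^\top\preceq15p\Lambda\,F_{il}F_{il}^\top.$$

A Gram matrix has the same nonzero eigenvalues as the corresponding sum of outer products. By (16), each term of $Z_j$ with $l<k$ therefore has norm at most $60p\Lambda t$. The term with $l=k$ is deterministic and dominated by $\tilde G$. Thus

$$Z_j1_{\Omega_j}\preceq61kp\Lambda(t/\alpha)(\tilde G+\alpha I).$$

Let $A=\mathbb EZ_j1_{\Omega_j}$. By (17) and the Cauchy–Schwarz inequality,

$$\|\tilde G-A\|\le12\Lambda(nke^{-\Lambda})^{1/2}\le\alpha/4,$$

so $A+\alpha I\succeq\frac34(\tilde G+\alpha I)$. Apply (P3) to $Z_j1_{\Omega_j}$ with $L=82kp\Lambda t/\alpha$. Since $Z_j\succeq Z_j1_{\Omega_j}$, this gives

$$\tilde G+\alpha I\preceq2(G_0+\alpha I).\tag{18}$$

Now fix $\zeta\in\mathbb R^n$. Applying (17) to the matrices $\sum_i\zeta_iF_{il}$ shows that $\zeta^\top Z_j\zeta\le15\Lambda\,\zeta^\top\tilde G\zeta$ for all $j$, except with probability $kr_1e^{-\Lambda}$. Truncate at this level and use the scalar case of (P3) with $\lambda=\zeta^\top\tilde G\zeta$. We obtain

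$$\zeta^\top G_0\zeta\le2\zeta^\top\tilde G\zeta,\tag{19}$$

which holds almost surely if the right-hand side vanishes. We require (19) for $\eta$, for the coordinate vectors and for an eigenbasis of $\tilde G$. With (18), the last choice gives

$$\mathcal N(G_0,\alpha)\le2\operatorname{tr}G_0(\tilde G+\alpha I)^{-1}\le4\mathcal N(\tilde G,\alpha)\lesssim N.$$

*Reducing the number of columns.* We use a subsampled randomized Hadamard transform [27]. Pad the number $M=\tilde O(J^2)$ of columns of $\Psi_0$ to a power of two. Multiply the columns of the $\pm1$ Hadamard matrix of order $M$ by independent random signs. From the result, draw $r_2=\lceil c\Lambda^2N\rceil$ rows $\omega_j$ independently and uniformly, and put

$$\Psi=r_2^{-1/2}\Psi_0[\omega_1,\dots,\omega_{r_2}].$$

Each of the $M$ rows is a vector of independent signs, so it satisfies (17) by Khintchine's inequality. We apply this to all rows with $F=n^{-1/2}(G_0+\alpha I)^{-1/2}\Psi_0$, for which $\|F\|_{\rm F}^2=\mathcal N(G_0,\alpha)$. Conditionally on the signs, the matrices $n^{-1}\Psi_0\omega_j\omega_j^\top\Psi_0^\top$ have mean $G_0$ and satisfy (P3) with $L\lesssim\Lambda N$. Hence $G_0+\alpha I\preceq\frac43(\hat G+\alpha I)$. Together with (18) and $G\preceq\tilde G+\alpha I$, this proves (a).

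The same argument with $F=\zeta^\top\Psi_0$ gives $\zeta^\top\hat G\zeta\le2\zeta^\top G_0\zeta$ for $\eta$ and the coordinate vectors. Combined with (19), this proves (b).

*Complexity.* Let $B_l$ consist of the spanning columns of $V_{l-1}$, each tensored with the two coordinate vectors of $\mathbb R^2$. Then $O_l=B_lT_l$ for a matrix $T_l$ with $\tilde O(J)$ rows and columns. Gram–Schmidt orthogonalization finds $T_l$ from tensor train inner products in $\tilde O(J^3)$ operations, which is $\tilde O(nJ)$.

The $l$-th block of $\psi_i^0$ is the matrix $r_1^{-1/2}T_l^\top X_{il}Y_{il}$, where

$$X_{il}=B_l^\top\mathsf L_{il},\qquad Y_{il}=\mathsf R_{il}[v_{l1},\dots,v_{lr_1}].$$

These factors have sizes at most $\tilde O(J)\times p$ and $p\times r_1$. Their entries are tensor train inner products, so all of them are computed in $\tilde O(nJ)$ operations.

The $l$-th block of $\Psi_0^\top\zeta$ is $r_1^{-1/2}T_l^\top\sum_i\zeta_iX_{il}Y_{il}$. The sum is a single matrix product of the form (15). For a vector $w$ with matrix blocks $w_l$,

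$$(\Psi_0w)_i=r_1^{-1/2}\sum_l\operatorname{tr}\big(X_{il}^\top(T_lw_l)Y_{il}^\top\big).$$

Computing $X_{il}^\top(T_lw_l)$ for all $i$ is again a product of the form (15). The traces, the multiplications by $T_l$ and the fast Hadamard transform cost $\tilde O(nJ)$.

Finally, one row of $\Psi$ costs $\tilde O(J^2)$, so $\tilde O(n/N)$ rows cost $\tilde O(nJ)$. Since $J\le N^\tau$, this proves (c). □

The whole procedure is summarized below.

**Algorithm.** Computing the Nyström approximant

*Input:* the training set $\mathbf z$, a subsample $\mathbf z^\nu$, and $\alpha,\gamma,c_\gamma,\delta$.

1. Compute the tensor trains in (7).
2. Select $\mathcal I$ as in lemma 1 and compute the matrices $T_l$.
3. Draw the vectors $v_{lj}$ and $\omega_j$, and store the factors $X_{il},Y_{il}$.
4. Draw the pilot indices, and compute $W$ and $Q_a^{-1}$ on $\mathcal H_{\mathsf K}^{\mathbf z^\nu}$.
5. Run $O(\log n)$ preconditioned iterations for (10), using (15) to apply $\Psi$ and $\Psi^\top$.

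*Output:* the last iterate $\hat f\in\mathcal H_{\mathsf K}^{\mathbf z^\nu}$.

## 4. Examples

We use three elementary rules. A vector with $p$ nonzero entries is a tensor train of rank $p$. Under tensor products, lengths add and the rank is the maximum of the ranks. Under direct sums, ranks add and a binary label of the summand is prepended.

*Gaussian kernels.* After scaling the inputs, $\mathsf K(x,x')=e^{-|x-x'|^2}$. Let $L\ge1$ and $h=L^{-1/2}$. For $u\in\mathbb R$ define

$$\phi(u)_j=(4/\pi)^{1/4}h^{1/2}e^{-2(u-jh)^2},\qquad j\in\mathbb Z.$$

Poisson summation gives

$$\langle\phi(u),\phi(u')\rangle=e^{-(u-u')^2}\frac{2h}{\sqrt\pi}\sum_je^{-(2jh-u-u')^2}=e^{-(u-u')^2}\big(1+O(e^{-2L})\big).$$

Discarding the entries with $|u-jh|>\sqrt L$ changes $\phi(u)$ by $O(e^{-2L})$ in norm and leaves at most $2L+1$ entries.

In each coordinate, the $n$ inputs therefore occupy at most $n(2L+1)$ grid points. We sort these and label them by binary strings. Taking the tensor product over the $d$ coordinates, with $L=c\log(dn)$, gives entrywise error at most $n^{-3}$. Thus (7) holds with

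$$k=O(d\log(dn)),\qquad p=O(\log(dn)).$$

Neither bound depends on the kernel width or on the diameter of the data.

*Matérn, Laplace and inverse multiquadric kernels.* After scaling, these have the form

$$\mathsf K(x,x')=\frac1{\Gamma(\mu)}\int_{\mathbb R}\exp\big(\mu s-e^s\big)\exp\big(-e^{\pm s}|x-x'|^2\big)\,ds,\qquad\mu>0.$$

The minus sign gives the Matérn family, with the Laplace kernel at $\mu=1/2$. The plus sign gives $(1+|x-x'|^2)^{-\mu}$.

The integrand is analytic in $|\operatorname{Im}s|\le\pi/4$, where its last factor has modulus at most one. The trapezoidal rule with step $h$ therefore has error $O(e^{-c/h})$, uniformly in $x,x'$ [26]. Truncation to $|s|=O(\log n)$ leaves a positive combination of $O(\log^2n)$ Gaussian kernels, with bounded total weight and error at most $n^{-3}$. Hence (7) holds with $k=O(d\log(dn))$ and $p=O(\log^3(dn))$, with constants depending on $\mu$.

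*Polynomial kernels.* On the unit ball, $2^{-q}(1+\langle x,x'\rangle)^q$ has the exact feature vector $2^{-q/2}(1,x)^{\otimes q}$. Here $k=q\lceil\log_2(d+1)\rceil$ and $p\le d+1$.

*Tensor product Sobolev kernels.* On $[0,1]$, the kernel $(1+\min\{u,u'\})/2$ is the inner product of the indicators of $[0,(1+u)/2]$ and $[0,(1+u')/2]$. On a dyadic grid such an indicator is a tensor train of rank two. Indeed, comparing binary expansions requires only the states "equal so far" and "already smaller". The $d$-fold product kernel thus satisfies (7) with $k=O(d\log(dn))$ and $p=2$.

These examples include, up to normalization, all kernels used in the experiments of [9]. For each of them, with fixed $\mu$ or $q$, and for every input distribution, the rate (5) is attained in the plain Nyström space in $n^{13/10}\operatorname{poly}(d,\log(n/\delta))$ operations. This is polynomially below $n^{3/2}$ as long as $d$ is at most a sufficiently small power of $n$.

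The result is a complexity bound in exact arithmetic. It rests on asymptotically fast matrix multiplication, and we make no claim about practical running times. Whether the exponent $\tau$ can be lowered without faster matrix multiplication remains open.
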